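# On the Extension Complexity of the Steiner Tree Dominant

Claude

*Autonomous unpublished manuscript*

## Abstract

The STEINER TREE problem asks for a cheapest tree connecting $k$ terminals in a graph with $n$ vertices, $m$ edges, and non-negative edge weights. Feldmann and Rai [2021] expressed it as a linear program (LP) of size $O(3^km)$ whose constraints do not depend on the weights. This raises the question of how small such an LP can be.

We determine all pairs $(b,c)$ for which the dominant of the STEINER TREE polytope always has an extended formulation of size $O(b^km^c)$. Let $\log_2 b_j$ be the entropy of the distribution $\big(\frac{1-3^{-j}}2,\frac{1-3^{-j}}2,3^{-j}\big)$. For every fixed $j\ge1$ we give an integral LP of size $O(b_j^kn^j+2^kn^{j-1}m)$, for example $O(2.284^km^3)$ and $O(2.049^km^5)$. We also prove unconditionally that for $m\ge 2^{\Omega(k)}$ the best of these LPs is optimal in the worst case, up to a factor $2^{o(k)}$. In particular, the base 3 cannot be lowered while the size stays linear in $m$, and size $2^km^{O(1)}$ is impossible.

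## 1 Introduction

Extension complexity measures how economically a combinatorial problem can be written as a linear program. An *extended formulation* of a polyhedron $P$ is a linear system whose solution set is mapped onto $P$ by an affine map. Its *size* is its number of inequalities, and $\mathrm{xc}(P)$ denotes the least possible size. For a problem with a parameter $k$, one looks for formulations whose size is a function of $k$ times a polynomial in the input length. These two factors may compete, and in this paper we determine how they do so for STEINER TREE.

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges, and let $T\subseteq V$ be a set of $k\ge2$ *terminals*. A *Steiner tree* is a subtree of $G$ that contains $T$ and has all its leaves in $T$. Write $ST(G,T)$ for the convex hull of the characteristic vectors of the Steiner trees. Its *dominant* is
$$ST^\uparrow(G,T):=ST(G,T)+\mathbb R^E_{\ge0}.$$

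Feldmann and Rai [6] showed that $ST(G,T)$ can have extension complexity $2^{\Omega(n)}$ already for $k=2$. Their main theorem is that an LP of size $O(3^km)$ nevertheless solves the problem for all non-negative weights. In the present notation, $\mathrm{xc}(ST^\uparrow(G,T))=O(3^km)$.

This bound turns out to be the first of a sequence. For an integer $j\ge1$, put $\alpha=3^{-j}$ and define
$$b_j:=\Big(\frac1\alpha\Big)^{\alpha}\Big(\frac2{1-\alpha}\Big)^{1-\alpha},\qquad \Psi(k,m):=\min_{j\ge1}\,b_j^k\,m^j\quad(m\ge2).$$
The numbers $b_j$ decrease to 2, and $b_j-2=\Theta(j3^{-j})$. The first values, rounded up, are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $b_j$ | 3 | 2.625 | 2.284 | 2.120 | 2.049 |

We begin with the lower bound, which needs no complexity assumption and no symmetry of the formulation.

▶ **Theorem 1.** *For every $\delta\in(0,1)$ there is a $k_0$ with the following property. For all integers $k\ge k_0$ and $m\ge2^{\delta k}$, some undirected graph $G$ with at most $m$ edges and a set $T$ of at most $k$ terminals satisfies*
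$$\mathrm{xc}(ST^\uparrow(G,T))\ge2^{-\delta k}\,\Psi(k,m).$$

Our main result is a family of LPs that attains this bound. We call a polyhedron *integral* if all its vertices are integer vectors.

▶ **Theorem 2.** *For every instance $(G,T)$ and every integer $j\ge1$, there is an integral polyhedron that projects onto $ST^\uparrow(G,T)$ and has*
$$O\big(3^j\,(b_j^k\,n^j+2^k\,n^{j-1}m)\big)$$
*variables and constraints. There is also one with $O(k\,2^k\,n^{\lfloor\log_3k\rfloor}m)$ variables and constraints. The hidden constants are absolute, and the same bounds hold for* DIRECTED STEINER TREE.

Thus for $m\ge2^{\Omega(k)}$ the worst-case extension complexity of the dominant is $2^{\pm o(k)}\Psi(k,m)$. We claim no matching lower bound for $m=2^{o(k)}$. The range we cover suffices to settle all general bounds of the form $O(b^km^c)$. For real $c\ge1$, define $\log\beta(c)$ by linear interpolation between the points $(j,\log b_j)$ with $j=1,3,4,5,\dots$. The point for $j=2$ is left out because it lies slightly above this polygon.

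▶ **Corollary 3.** *Let $b\ge1$ and $c\ge0$ be real numbers. The bound $\mathrm{xc}(ST^\uparrow(G,T))=O(b^km^c)$ holds for all instances if and only if $c\ge1$ and $b\ge\beta(c)$.*

Since $\beta(1)=3$, the base in [6] is the best possible for size linear in $m$, while every exponent $c>1$ permits a smaller base. Since $\beta(c)>2$ for all $c$, size $2^km^{O(1)}$ cannot be achieved. As $\varepsilon\to0$, the least exponent of $m$ that permits the base $2+\varepsilon$ is $\log_3(\varepsilon^{-1}\log\varepsilon^{-1})+O(1)$.

The LP of [6] improved on a formulation of size $2^{O(k\log k)}n^{O(1)}$ that follows from the work of Siebert et al. [23]. It is not the only benchmark for Theorem 2, because the method of Martin et al. [16] turns dynamic programs that use only minima and sums into LPs.

- Erickson et al. [5] implement the Dreyfus-Wagner recursion [3] in time $O(3^kn+2^k(m+n\log n))$. This corresponds to our case $j=1$.
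- Fuchs et al. [8] obtain time $(2+\varepsilon)^kn^{f(\varepsilon)}$, where $f$ grows like a power of $1/\varepsilon$. Examples are $O(2.5^kn^{14.2})$ and $O(2.1^kn^{57.6})$ (see [24]). Theorem 2 gives $O(2.284^kn^4)$ and $O(2.049^kn^6)$ even on complete graphs.
- Vygen [25] obtains time $O(k2^kn^{1+\log_2k})$. The second bound of Theorem 2 replaces $\log_2k$ by $\log_3k+O(1)$.

### 1.1 Our techniques

The factor $3^k$ counts the ways of merging two disjoint terminal sets. Following Fuchs et al. [8], we allow a merge only if one of the sets is small. As in Vygen's algorithm [25], a partial solution is a forest that meets the rest of the tree in few vertices. If the small set has at most $k/3^j$ terminals, there are at most $b_j^k$ merges. In Section 2 we show that $j$ boundary vertices then suffice at every merge. We use the argument that bounds the search number of a tree by about $\log_3$ of its size [4, 19]. The LP is of the type studied in [16], and Section 3 proves its integrality by duality.

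In Section 4 we prove Theorem 1. The optimal trees of the hard instance have the shape of a complete ternary tree. Each inner node has many possible positions, and the terminals may be divided evenly among the leaves in any way. As in the work of Göös et al. [9], our slack matrix counts the violated equations of an inconsistent linear system, minus one. We test it against a functional of the kind introduced by Grigoriev [11], and we split rectangles into structured pieces as in the lifting theorems [2, 10, 15].

Here we cannot afford to lose a constant factor in the exponent, and two choices prevent such a loss. First, we work modulo a large prime, so that only the column set of a rectangle needs to be structured. Second, our functional always follows the majority of the leaves, in the manner of a tangle [21]. It can therefore fail only on pieces that fix a balanced cut of the tree, and these pieces have density at most about $1/\Psi$.

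### 1.2 Related results

For bounded integer weights, STEINER TREE can be solved in time $2^kn^{O(1)}$ by algebraic methods [1]. By Corollary 3, these methods have no counterpart among extended formulations of the dominant. Hajiaghayi and Mittal [12] recently gave algorithms subexponential in $n$ for integer weights of up to $n^{1-\delta}$ bits. Kluk and Nederlof [14] prove lower bounds on pure dynamic programming for connectivity problems parameterized by pathwidth. Exponential lower bounds on extension complexity are known for the cut, TSP and matching polytopes [7, 22], and for stable set polytopes of sparse graphs [9, 20]. These results do not identify the base of the exponential.

## 2 The linear program

We work with DIRECTED STEINER TREE. Here $G=(V,E)$ is a digraph without loops, parallel arcs or isolated vertices, so $n\le2m$. There is a root $r$ and a set $T\subseteq V\setminus\{r\}$ of $k\ge1$ terminals, each of which can reach $r$. A *Steiner arborescence* is an inclusion-minimal arc set in which all terminals reach $r$. It forms a tree in which every vertex except $r$ has exactly one outgoing arc. The dominant is defined as before.

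An undirected instance is handled by making one terminal the root and replacing each edge by two opposite arcs. The Steiner arborescences are then the Steiner trees oriented towards $r$. Hence adding the coordinates of opposite arcs maps the directed dominant onto $ST^\uparrow(G,T)$.

Fix $j\ge1$. A sequence $X$ of distinct vertices is *admissible* if $|X|\le j$, or if $|X|=j+1$ and two of its vertices are joined by an arc. A *state* is a triple $(S,X,D)$ with $S\subseteq T$, $X$ admissible, and $D\subseteq X$. Intuitively, $S$ contains the terminals served so far, $X$ is the boundary of the partial solution, and $D$ contains the boundary vertices that already have an outgoing arc. The order of $X$ rules out cycles.

A *rule* has up to two states as premises and one state as its conclusion. There are five kinds.

- **Start:** $\;\Rightarrow(\emptyset,\emptyset,\emptyset)$.
- **Insert $v$:** $(S,X-v,D)\Rightarrow(S,X,D)$, if $v\in X\setminus D$.
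- **Delete $v$:** $(S,X,D)\Rightarrow(S,X-v,D-v)$, if $v\in X$ and $v\in D\cup\{r\}$.
- **Buy $uv\in E$:** $(S,X,D)\Rightarrow(S\cup(T\cap\{u\}),X,D+u)$, if $u\notin D$ and $u$ precedes $v$ in $X$.
- **Join:** $(S_1,X,D_1),(S_2,X,D_2)\Rightarrow(S_1\cup S_2,X,D_1\cup D_2)$, if $|X|\le j$, $S_1\cap S_2=D_1\cap D_2=\emptyset$, and $|S_2|\le k/3^j$.

A *derivation* of a state is a finite tree consisting of a rule with this conclusion and a derivation of each premise. The *goal* is $\sigma^*=(T,\emptyset,\emptyset)$. We keep only the states and rules that occur in some derivation of the goal. Let $\pi(\sigma,\rho)$ be the number of times that the state $\sigma$ occurs as a premise of the rule $\rho$. The LP has a variable $y_\rho$ for each rule and a variable $x_e$ for each arc.

$$\min\ \sum_{e\in E}w(e)\,x_e\quad\text{subject to}\tag{LP$_j$}$$
$$\sum_{\rho\text{ with conclusion }\sigma}y_\rho-\sum_\rho\pi(\sigma,\rho)\,y_\rho=\begin{cases}1&\text{if }\sigma=\sigma^*\\0&\text{otherwise}\end{cases}\qquad\text{for all states }\sigma,\tag{1}$$
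$$y_\rho\ge0\qquad\text{for all rules }\rho,\tag{2}$$
$$x_e\ge\sum_{\rho\text{ buying }e}y_\rho\qquad\text{for all }e\in E.\tag{3}$$

For a derivation $\Delta$ of the goal, let $y^\Delta_\rho$ count the uses of $\rho$, and let $x_e^\Delta$ count how often $e$ is bought. Every conclusion in $\Delta$ except the final one is consumed once as a premise, so $(x^\Delta,y^\Delta)$ is feasible. To establish correctness we compare derivations with Steiner arborescences in both directions.

▶ **Lemma 4.** *For every Steiner arborescence $F$ there is a derivation $\Delta$ of the goal such that $x^\Delta$ is the characteristic vector of $F$.*

**Proof.** Order $V(F)$ so that the tail of every arc of $F$ precedes its head, and read subsets of $V(F)$ as sequences in this order. Connectivity and paths in this proof ignore directions.

For $H\subseteq F$, let $\mathrm{tail}(H)$ be the set of tails of its arcs, and let $\partial H$ be the set of vertices incident to both $H$ and $F\setminus H$. The *load* of $H$ is $\ell(H)=|T\cap\mathrm{tail}(H)|$. Distinct arcs of $F$ have distinct tails, so the load is additive, and $\ell(F)=k$.

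For $X\subseteq V(F)$, call $(H,X)$ *buildable* if the state $(T\cap\mathrm{tail}(H),X,X\cap\mathrm{tail}(H))$ has a derivation that buys each arc of $H$ once and nothing else. The pair $(\emptyset,\emptyset)$ is buildable. As long as $X$ stays admissible, the rules allow us to

- insert a vertex that is not incident to $H$;
- delete a vertex all of whose arcs in $F$ lie in $H$, since it is the root or lies in $\mathrm{tail}(H)$;
- buy an arc of $F\setminus H$ with both ends in $X$;
- join $(H_1,X)$ and $(H_2,X)$, if $H_1\cap H_2=\emptyset$, $|X|\le j$ and $\ell(H_2)\le k/3^j$.

*Claim A. Let $B\subseteq F$ be connected or empty, with $\ell(B)\le k/3^j$. If $\partial B\subseteq X$ and $|X|\le j$, then $(B,X)$ is buildable.*

We use induction on $|B|$. If $B$ is empty, we insert the vertices of $X$. Otherwise there is a vertex $u\in\partial B$, because $\ell(B)<k$ implies $B\ne F$.

If $u$ has at least two arcs in $B$, split $B$ into two non-empty connected sets that share only the vertex $u$. Their boundaries lie in $X$, so we can build both and join them.

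Otherwise $u$ has a single arc $e$ in $B$. Let $v$ be its other end. Then $B-e$ is connected or empty, and $\partial(B-e)\subseteq X-u+v$. Hence $(B-e,X-u+v)$ is buildable. We insert $u$, which is allowed because $e$ joins two vertices of $X+v$, and we buy $e$. If $v\notin X$, then $v\notin\partial B$, and we delete $v$. This proves Claim A.

*Claim B. Let $0\le i\le j$, and let $B\subseteq F$ be non-empty and connected, with $\ell(B)\le k/3^i$. Suppose that $\partial B\subseteq X$, $|X|\le i$ and $H\subseteq F\setminus B$. If $(H,X)$ is buildable, then so is $(H\cup B,X)$.*

We use downward induction on $i$. For $i=j$, apply Claim A and one join. Now let $i<j$. A *branch* at a vertex $v$ of $B$ consists of one arc of $B$ at $v$ together with all arcs of $B$ behind it. It is *heavy* if its load exceeds $k/3^{i+1}$. No vertex has three heavy branches.

Start at a vertex with the largest number of heavy branches, and walk into each of them. Continue each walk as long as there is a heavy branch ahead. There is never more than one. This is clear if the starting vertex has only one heavy branch. If it has two, then the branch leading back contains the other one and is therefore heavy itself.

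The walks form a path $v_0,\dots,v_t$, possibly a single vertex. The remaining arcs of $B$ split into *side branches* at the path vertices, none of which is heavy. A side branch at $v_a$ has its boundary in $X+v_a$.

Insert $v_0$ unless it lies in $X$. For $a=0,\dots,t$, do the following.

1. Add the side branches at $v_a$ one at a time, using the induction hypothesis with the set $X+v_a$.
2. If $a<t$, insert $v_{a+1}$ unless it lies in $X$, and buy the arc between $v_a$ and $v_{a+1}$.
3. Delete $v_a$ unless it lies in $X$.

The set $X+v_a+v_{a+1}$ has at most $j+1$ vertices and spans an arc, so it is admissible. A path vertex outside $X$ has all its arcs of $F$ in $B$. None of them has been added when the vertex is inserted, and all of them have been added when it is deleted. So every step is allowed, and we end at $(H\cup B,X)$. This proves Claim B.

The lemma is Claim B with $i=0$, $B=F$ and $H=X=\emptyset$. ◀

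Conversely, every derivation of the goal buys a feasible solution.

▶ **Lemma 5.** *The arcs bought by any derivation of the goal contain a Steiner arborescence.*

**Proof.** We show by induction that the arcs bought by a derivation of $(S,X,D)$ have two properties. Every terminal in $S$ reaches $X\cup\{r\}$, possibly by a path of length zero. Every $v\in D$ reaches $r$ or a vertex that follows $v$ in $X$.

The start, insert and join rules clearly preserve both properties. When $uv$ is bought, $u$ lies in $X$ and reaches the later vertex $v$. When $v$ is deleted, every vertex that reaches $v$ also reaches $r$ or a vertex following $v$, because $v\in D\cup\{r\}$. For the goal, the first property says that all terminals reach $r$. ◀

It remains to count the variables and constraints.

▶ **Lemma 6.** *The program* (LP$_j$) *has $O(3^j(b_j^kn^j+2^kn^{j-1}m))$ variables and constraints. If $3^j>k$, then $b_j$ may be replaced by 2.*

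**Proof.** There are at most $2n^j$ sequences of length at most $j$, and at most $j(j+1)n^{j-1}m$ admissible sequences of length $j+1$. Hence there are $O(j^22^j\,2^kn^{j-1}m)$ states. A rule other than a join is determined by its kind, one state, and at most two positions in the sequence of that state. As $j^42^j=O(3^j)$, these rules respect the bound.

A join is determined by $X$, one of at most $3^j$ pairs $(D_1,D_2)$, and a pair $(S_1,S_2)$. Let $\alpha=3^{-j}$. Place each terminal independently in $S_1$, in $S_2$, or in neither, with probabilities $\frac{1-\alpha}2$, $\alpha$ and $\frac{1-\alpha}2$. Since $\alpha\le\frac{1-\alpha}2$, each outcome with $|S_2|\le\alpha k$ has probability at least
$$\alpha^{\alpha k}\Big(\frac{1-\alpha}2\Big)^{(1-\alpha)k}=b_j^{-k}.$$
So there are at most $b_j^k$ such pairs. If $3^j>k$, then $S_2=\emptyset$ and there are $2^k$ pairs. ◀

## 3 Integrality via duality

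In this section we complete the proof of Theorem 2. Let $Y$ be the polyhedron defined by Constraints (1) and (2). The dual of minimizing a cost vector $c$ over $Y$ has one free variable per state:
$$\max\ z_{\sigma^*}\quad\text{subject to}\quad z_\sigma\le c_\rho+\sum_{\sigma'}\pi(\sigma',\rho)\,z_{\sigma'}\quad\text{for each rule }\rho\text{ with conclusion }\sigma.\tag{4}$$
The following argument is essentially that of Martin et al. [16]. We include it because our rules are not acyclic.

▶ **Lemma 7.** *Every vertex of $Y$ equals $y^\Delta$ for some derivation $\Delta$ of the goal.*

**Proof.** Choose an integer vector $c$ whose unique minimizer over $Y$ is the given vertex. The cost of a derivation is the total cost of its rules, counted with multiplicity. The costs of derivations of the goal are bounded below, since these derivations give points of $Y$.

Each state $\sigma$ occurs in a derivation of the goal, in which any other derivation of $\sigma$ can be substituted. So the costs of derivations of $\sigma$ are also bounded below. Being integers, they have a minimum $z_\sigma$.

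Applying a rule to cheapest derivations of its premises gives a derivation of its conclusion. Hence $z$ is feasible for (4). A cheapest derivation $\Delta$ of the goal satisfies $c\cdot y^\Delta=z_{\sigma^*}$. By weak duality $y^\Delta$ is optimal, so it is the given vertex. ◀

**Proof of Theorem 2.** Let $Q$ be the feasible region of (LP$_j$). Replacing $x$ by the slack of Constraint (3) identifies $Q$ with $\mathbb R_{\ge0}^E\times Y$. By Lemma 7, every vertex of $Q$ therefore has the form $(x^\Delta,y^\Delta)$, and $Q$ is integral.

By Lemma 5, each $x^\Delta$ lies in the dominant. All recession directions of $Q$ are non-negative, so the projection of $Q$ to $x$ is contained in the dominant. The reverse inclusion follows from Lemma 4, since the projection is convex and closed under increasing coordinates.

Lemma 6 gives the first size bound. For the second, take $j=\lfloor\log_3k\rfloor+1$, so that $k<3^j\le3k$. ◀

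## 4 Extension complexity of the Steiner tree dominant

In this section we prove Theorem 1 and Corollary 3. We first construct the hard graphs.

Fix integers $d,s\ge1$ and let $q=3^d$. Let $\tau$ be the complete rooted ternary tree with $q$ leaves, and let $U$ be its set of inner nodes. Obtain $\tau'$ by replacing every edge between two inner nodes by a path of $s$ edges. We call the edges of $\tau'$ *links*. Let $L$ be the set of links, and let $L_0$ consist of the $q$ links at the leaves. For an edge $e$ of $\tau$ and $i\in[s]$, let $e(i)$ be the $i$-th link on the path replacing $e$. If $e\in L_0$, put $e(i)=e$ for all $i$.

Let $k$ be a multiple of $q$, and let $h$ be an integer with $1\le h\le k/s$. A *word* is a sequence of $s$ *digits* from $\{0,1\}^h$, so there are $M=2^{sh}\le2^k$ words. The *core* is the following graph.

- Over each non-leaf node $v$ of $\tau'$ there is a vertex $(v,x)$ for every word $x$.
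- Over each leaf $v$ there is a vertex $(v,A)$ for every $A\subseteq[k]$ of size $k/q$.
- Over a link $e(i)=vv'\notin L_0$, the vertices $(v,x)$ and $(v',x')$ are adjacent if $x$ and $x'$ agree outside digit $i$.
- Over a link $vv'\in L_0$, all vertices over $v$ are adjacent to all vertices over $v'$.

The graph $G_N$ consists of $N$ disjoint copies of the core and a set $T$ of $k+q$ terminals. These are the elements of $[k]$ and one terminal $t_v$ for each leaf $v$. In every copy, each vertex $(v,A)$ over a leaf is adjacent to $t_v$ and to all elements of $A$. Thus
$$|E(G_N)|\le N\left(|L|\,M\Big(2^{k/s}+\binom k{k/q}\Big)+(k+q)\binom k{k/q}\right).\tag{5}$$

A *configuration* $\omega$ consists of a word $(\omega_{u,1},\dots,\omega_{u,s})$ for each $u\in U$, and a partition $(A_l)_{l\in L_0}$ of $[k]$ into sets of size $k/q$. We put $A_l=\emptyset$ for $l\notin L_0$, and write $\Omega$ for the set of configurations.

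A link $l$ *sees* the set $A_l$. It also sees the digit $\omega_{u,i}$ whenever it belongs to
$$L_{u,i}:=\{e(i): e\text{ is an edge of }\tau\text{ at }u\}.$$
A function on $\Omega$ is *local* if it has the form $\sum_{l\in L}\varphi_l$, where $\varphi_l$ depends only on what $l$ sees. In particular, constants are local.

We relate local functions to extension complexity through the factorization theorem. Here $\mathrm{rk}_+(S)$ is the least number of non-negative rank-one matrices that sum to $S$.

▶ **Theorem 8** ([26]). *Let $P$ be a polytope. If $S$ is a matrix whose rows are affine functions non-negative on $P$, evaluated at points of $P$, then $\mathrm{rk}_+(S)\le\mathrm{xc}(P)+1$.*

▶ **Lemma 9.** *If $S$ is a non-negative matrix whose rows are local functions on $\Omega$, then $\mathrm{xc}(ST^\uparrow(G_N,T))\ge N\cdot\mathrm{rk}_+(S)-1$.*

**Proof.** A configuration and a copy of the core determine a Steiner tree as follows. Take the vertices specified by the configuration over $U$ and over the leaves. Join the words at the ends of a subdivided edge $e$ by the unique path that sets digit $i$ at link $e(i)$. Add the edges over $L_0$, and attach every terminal to its unique neighbour among the chosen vertices. We call these trees *canonical*.

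Give weight 1 to the core edges and weight $|L|+1$ to the edges at terminals. Canonical trees have weight $(k+q)(|L|+1)+|L|$. Consider any Steiner tree of at most this weight. No two terminals are adjacent, so it has exactly $k+q$ terminal edges, and all terminals are leaves.

The rest is a tree with at most $|L|$ edges inside one copy of the core. It contains a vertex over each leaf $v$, because of $t_v$. Its image in $\tau'$ is connected and contains all leaves, so it is all of $\tau'$. Hence it has exactly one edge over each link and one vertex over each node. Its $q$ sets cover $[k]$ and therefore partition it. So the tree is canonical.

The convex hull $P$ of the canonical trees is thus a face of the dominant, and $\mathrm{xc}(P)\le\mathrm{xc}(ST^\uparrow(G_N,T))$.

The edge of a canonical tree over $l$ determines everything that $l$ sees. Given a row $\sum_l\varphi_l$ and a copy, we may therefore use the values of $\varphi_l$ as coefficients on the edges over $l$ in this copy, with coefficient zero on all other edges. The resulting linear function agrees with the row on the canonical trees of this copy and vanishes on all others.

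These functions give a block-diagonal matrix with $N$ blocks equal to $S$. Each non-negative rank-one summand is supported in a single block, so its non-negative rank is $N\cdot\mathrm{rk}_+(S)$. Now apply Theorem 8. ◀

The powers of three enter through the next lemma, a quantitative form of the well-known fact that complete ternary trees cannot be bisected with few cuts.

▶ **Lemma 10.** *Colour the edges of $\tau$ with 0 and 1 so that at most $j\ge0$ inner nodes are incident to both colours. Then the fraction $y$ of leaf edges with colour 1 satisfies $|y-\frac12|\ge\frac12 3^{-j}$.*

**Proof.** Let $f(v)$ be the colour of the edge from $v$ to its parent, and give the root the colour of one of its edges. Telescoping gives
$$y=f(\text{root})+\sum_{u\in U}3^{-\mathrm{depth}(u)-1}\sum_{v\text{ child of }u}\big(f(v)-f(u)\big).$$
At most $j$ inner sums are non-zero, and each is an integer between $-3$ and $3$. We absorb a factor $\pm3$ into the power of three. Up to an integer, $y$ then equals a sum $y'=\sum_{i=1}^ja_i3^{-t_i}$ with integers $|a_i|\le2$ and $t_1\le\dots\le t_j$.

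We show by induction on $j$ that every such sum has distance at least $\frac123^{-j}$ from $\mathbb Z+\frac12$. This is clear for $j=0$, so let $j\ge1$.

Suppose that $t_i\le i$ for some $i$. Then $3^iy'$ is an integer plus a sum of $j-i$ terms of the same form. Its distance from $\mathbb Z+\frac12$ is therefore at least $\frac123^{i-j}$. Since $3^i(\mathbb Z+\frac12)\subseteq\mathbb Z+\frac12$, the claim follows.

Otherwise $t_i\ge i+1$ for all $i$. Then $|y'|\le2\sum_{i\ge1}3^{-i-1}=\frac13$, and the distance is at least $\frac16\ge\frac123^{-j}$. ◀

For $I\subseteq L$, put $\mu(I)=|I\cap L_0|/q$ and $A_I=\bigcup_{l\in I}A_l$. A partition $\Pi$ of $L$ *cuts* the pair $(u,i)$ if $L_{u,i}$ meets at least two classes. The *trace* of $\omega$ on $\Pi$ consists of the digits $\omega_{u,i}$ for all cut pairs, and the sets $A_I$ for all $I\in\Pi$. For uniformly random $\omega$, the trace is uniform on a set of
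$$\nu(\Pi)=2^{h\cdot(\text{number of cut pairs})}\cdot\frac{k!}{\prod_{I\in\Pi}(\mu(I)k)!}$$
values. We now show that this number is large for balanced partitions.

▶ **Lemma 11.** *If $\mu(I)\le\frac12$ for all $I\in\Pi$, then $\nu(\Pi)\ge(k+1)^{-|L|}\,\Psi(k,M)$.*

**Proof.** Choose $i\in[s]$ to minimize the number $j$ of nodes $u$ for which $(u,i)$ is cut. The first factor of $\nu(\Pi)$ is at least $2^{hsj}=M^j$.

For a class $I$, give an edge $e$ of $\tau$ colour 1 if $e(i)\in I$, and colour 0 otherwise. A node $u$ is incident to both colours only if $(u,i)$ is cut. With $\alpha=3^{-j}$, Lemma 10 yields $\mu(I)\le\frac{1-\alpha}2$. This holds for every class, so in particular $j\ge1$.

The distribution $(\mu(I))_{I\in\Pi}$ is thus majorized by $(\frac{1-\alpha}2,\frac{1-\alpha}2,\alpha)$, and its entropy is at least $\log_2b_j$. By the standard entropy estimate for multinomial coefficients, the second factor of $\nu(\Pi)$ is at least $(k+1)^{-|L|}b_j^k$. ◀

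Two further tools are needed. For a prime $p$, write $\chi(z)=\exp(2\pi\mathrm iz/p)$ for $z\in\mathbb Z_p$. The first tool is proved in Appendix A.

▶ **Lemma 12.** *For every integer $q\ge2$ and every $\kappa>0$ there is a prime $p$ such that the following holds for every $\eta>0$ and all sufficiently large $k$. Let $y$ be a random vector over $\mathbb Z_p$ with at most $qk$ coordinates, each taking at most $q$ values. Suppose that no value of $y$ has probability more than $2^{-\kappa k}$. Then $|\mathbb E_y\,\chi(\langle\zeta,y\rangle)|\le\eta$ for all but a $7^{-k}$ fraction of the vectors $\zeta$.*

The second is the hyperplane separation bound, due to Fiorini.

▶ **Theorem 13** (see [22]). *Let $S\ge0$ and $W$ be real matrices of the same shape, and let $\mathbb E$ denote the average over all entries. Then*
$$\mathbb E[WS]\le\mathrm{rk}_+(S)\cdot\|S\|_\infty\cdot\max_{\mathcal A,\mathcal B}\ \mathbb E[W\mathbf 1_{\mathcal A\times\mathcal B}],$$
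*where products are entrywise, and $\mathcal A$ and $\mathcal B$ range over the sets of rows and of columns.*

We can now construct a matrix with local rows and large non-negative rank.

▶ **Lemma 14.** *Fix $d$, $s$ and $\xi\in(0,1)$. For all sufficiently large multiples $k$ of $q$ and all $1\le h\le k/s$, there is a non-negative matrix $S$ with local rows such that $\mathrm{rk}_+(S)\ge2^{-2\xi k}\,\Psi(k,M)$.*

**Proof.** Write $\Psi=\Psi(k,M)$, and note that $\Psi\le3^kM\le6^k$. Put $\kappa=\xi/(2|L|)$, and let $p$ be the prime given by Lemma 12. Put $\theta=1/(2|L|)$ and $\eta=\theta p^{-|L|}$. None of $\kappa,p,\theta,\eta$ depends on $k$ or $h$.

*The matrix.* The rows are indexed by all triples $a=(f,g,c)$ consisting of

- an element $f_t\in\mathbb Z_p$ for each $t\in[k]$;
- a vector $g_{u,i,l}\in\mathbb Z_p^h$ for each pair $(u,i)$ and each $l\in L_{u,i}$, subject to $\sum_{l\in L_{u,i}}g_{u,i,l}=0$;
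- an element $c_l\in\mathbb Z_p$ for each $l\in L$, subject to $\sum_lc_l=1-\sum_tf_t$.

Define $z=z(a,\omega)\in\mathbb Z_p^L$ by
$$z_l=c_l+\sum_{t\in A_l}f_t+\sum_{(u,i):\,l\in L_{u,i}}\langle g_{u,i,l},\omega_{u,i}\rangle.$$
Then $\sum_lz_l=1$, and for fixed $a$ the value $z_l$ depends only on what $l$ sees. Hence
$$S(a,\omega):=|\{l:z_l\ne0\}|-1$$
is a non-negative matrix with local rows and entries at most $|L|$.

*The test matrix.* Let $\Lambda$ be the set of all $\lambda\in\mathbb Z_p^L$ with $\mu(\operatorname{supp}\lambda)<\frac12$, and define
$$\Phi(z)=\sum_{\lambda\in\Lambda}\chi(\langle\lambda,z\rangle),\qquad W(a,\omega)=-\Phi(z(a,\omega))-\theta.$$
These values are real because $\Lambda=-\Lambda$, and $\|W\|_\infty\le p^{|L|}+1$.

For a uniformly random entry, the choice of $c$ makes $z$ uniform on the hyperplane $\sum_lz_l=1$. Thus $\mathbb E\,\chi(\langle\lambda,z\rangle)=0$ unless $\lambda$ is a constant vector.

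Fix $l\in L$ and $v\in\mathbb Z_p$, and let $\mathbf 1_l$ be the unit vector of $l$. Every $\lambda\in\Lambda$ vanishes on at least two links. So $\lambda+v\mathbf 1_l$ is constant only for $\lambda=-v\mathbf 1_l$, and this vector does lie in $\Lambda$. Hence $\mathbb E[\Phi(z)\chi(vz_l)]=1$.

Taking $v=0$ gives $\mathbb E\,\Phi=1$, and averaging over $v$ gives $\mathbb E[\Phi\,\mathbf 1_{z_l=0}]=1$. Therefore $\mathbb E[\Phi\,\mathbf 1_{z_l\ne0}]=0$ for every $l$. It follows that $\mathbb E[\Phi S]=-1$, and so
$$\mathbb E[WS]=1-\theta\,\mathbb E[S]\ge\tfrac12.\tag{6}$$

Put $\varepsilon=2^{\xi k}/\Psi$. We bound $W$ on rectangles using the following claim.

*Claim. Every $\mathcal B\subseteq\Omega$ with $|\mathcal B|\ge\varepsilon|\Omega|$ has a non-empty subset $\mathcal B'$ such that $\mathbb E_{\omega\in\mathcal B'}W(a,\omega)\le0$ for all but a $6^{-k}$ fraction of the rows $a$.*

Start with $\mathcal B'=\mathcal B$ and $\Pi=\{L\}$. Suppose that $\Pi$ does not refine some partition $\Pi'$, and that more than a $2^{-\kappa k}$ fraction of $\mathcal B'$ has one and the same trace on $\Pi'$. Then restrict $\mathcal B'$ to these configurations, and replace $\Pi$ by the common refinement of $\Pi$ and $\Pi'$. Repeat this as long as possible.

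A pair cut by the common refinement is cut by $\Pi$ or by $\Pi'$, and $A_{I\cap I'}=A_I\cap A_{I'}$. So the trace on $\Pi$ always remains constant on $\mathcal B'$. Each round increases the number of classes, so there are fewer than $|L|$ rounds. At the end,
$$\frac1{\nu(\Pi)}\ge\frac{|\mathcal B'|}{|\Omega|}\ge\varepsilon\,2^{-\kappa k|L|}=\frac{2^{\xi k/2}}\Psi.$$
For large $k$, Lemma 11 now shows that some class $I_0\in\Pi$ has $\mu(I_0)>\frac12$.

Let $\Lambda_0$ consist of the vectors in $\Lambda$ that are constant on every class of $\Pi$. A vector that is constant on every class belongs to $\Lambda$ exactly if it vanishes on $I_0$. Hence $\Lambda_0$ is a subgroup, and its contribution to $\Phi(z)$ is either $0$ or $|\Lambda_0|$. In particular, this contribution is non-negative.

Now fix $\lambda\in\Lambda\setminus\Lambda_0$, and let $\Pi_\lambda$ be the partition of $L$ into the level sets of $\lambda$. Since $\Pi$ does not refine $\Pi_\lambda$, no trace on $\Pi_\lambda$ is shared by more than a $2^{-\kappa k}$ fraction of $\mathcal B'$. Writing $l(t)$ for the link with $t\in A_{l(t)}$, we have
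$$\langle\lambda,z\rangle=\langle\lambda,c\rangle+\sum_{t\in[k]}f_t\,\lambda_{l(t)}+\sum_{(u,i)}\Big\langle\sum_{l\in L_{u,i}}\lambda_l\,g_{u,i,l},\ \omega_{u,i}\Big\rangle.$$
The vector $\sum_l\lambda_lg_{u,i,l}$ is zero if $\Pi_\lambda$ does not cut $(u,i)$. Otherwise it is uniform in $\mathbb Z_p^h$ for a random row. These vectors and the $f_t$ are independent.

We can therefore write $\langle\lambda,z\rangle=\langle\lambda,c\rangle+\langle\zeta(a),y(\omega)\rangle$, where $\zeta(a)$ is uniform, and $y(\omega)$ lists the values $\lambda_{l(t)}$ and the bits of the digits of all pairs cut by $\Pi_\lambda$. The vector $y(\omega)$ determines the trace on $\Pi_\lambda$. It has at most $k+|U|sh\le qk$ coordinates, each taking at most $q$ values.

Apply Lemma 12 with $\omega$ uniform in $\mathcal B'$. As $\langle\lambda,c\rangle$ does not depend on $\omega$, we obtain
$$\big|\mathbb E_{\omega\in\mathcal B'}\,\chi(\langle\lambda,z\rangle)\big|\le\eta$$
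for all but a $7^{-k}$ fraction of the rows. Outside a fraction $p^{|L|}7^{-k}\le6^{-k}$ of the rows, this holds for all $\lambda\in\Lambda\setminus\Lambda_0$ simultaneously. For these rows, $\mathbb E_{\omega\in\mathcal B'}\Phi\ge-p^{|L|}\eta=-\theta$. This proves the claim.

*The rank bound.* Let $\mathcal A\times\mathcal B$ be any rectangle. Applying the claim repeatedly partitions $\mathcal B$ into sets $\mathcal B'$ as above and a remainder of density less than $\varepsilon$. Each $\mathcal B'$ contributes at most $\|W\|_\infty6^{-k}|\mathcal B'|/|\Omega|$ to $\mathbb E[W\mathbf 1_{\mathcal A\times\mathcal B}]$. Hence
$$\mathbb E[W\mathbf 1_{\mathcal A\times\mathcal B}]\le\|W\|_\infty(6^{-k}+\varepsilon)\le2(p^{|L|}+1)\,\varepsilon.$$
Together with (6) and Theorem 13, this gives
$$\mathrm{rk}_+(S)\ge\frac{2^{-\xi k}\,\Psi}{4|L|(p^{|L|}+1)}\ge2^{-2\xi k}\,\Psi$$
for large $k$. ◀

The lower bound now follows by choosing the parameters.

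**Proof of Theorem 1.** Put $\xi=\delta^2/10$. Choose $s$ and $q=3^d$ such that $1/s<\xi$ and $\log_2(3q)/q<\xi$. In what follows, $k$ is sufficiently large in terms of $\delta$.

Let $k'$ be the largest multiple of $q$ with $k'+q\le k$, so that $k'>k-2q$. Put $m_0=\min\{m,2^{k'}\}$ and $N=\lfloor m/m_0\rfloor$. Let $h$ be the largest integer with $2^{sh+\xi k'}\le m_0$. Then
$$M=2^{sh}\ge2^{-2\xi k}m_0\ge2^{\delta k/2},$$
and $1\le h\le k'/s$. Build $G_N$ with the parameters $k'$ and $h$. It has at most $k$ terminals. By (5) and $\binom{k'}{k'/q}\le(3q)^{k'/q}$, it has at most $NM2^{\xi k'}\le m$ edges.

Let $j$ attain the minimum in $\Psi(k',M)$. Comparing with the first term of that minimum and using $b_j\ge2$ gives $M^{j-1}\le(3/2)^{k'}$. Hence $j\le1+2/\delta$ and $(2j+2)\xi\le0.8\,\delta$. By Lemmas 9 and 14,
$$\mathrm{xc}(ST^\uparrow(G_N,T))+1\ \ge\ N\,2^{-2\xi k}\,b_j^{k'}M^j\ \ge\ 3^{-2q}\,2^{-0.8\delta k}\,N\,b_j^k\,m_0^j.$$

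If $m_0=m$, then $Nb_j^km_0^j\ge\Psi(k,m)$. Otherwise $M\ge2^{k'-k/5}>(3/2)^{k'}$, which forces $j=1$. In that case $Nb_j^km_0^j\ge3^km/2\ge\Psi(k,m)/2$. In both cases the theorem follows for large $k$. ◀

**Proof of Corollary 3.** Suppose that $c\ge1$, and let $i\le c\le j$ be consecutive interpolation points. A minimum is at most any weighted geometric mean, so $\min\{b_i^km^i,b_j^km^j\}\le\beta(c)^km^c$. Theorem 2 therefore gives sufficiency.

For necessity, we first check that $\log\beta$ is convex and strictly decreasing, and that $\beta(2)\le b_2$. Extend the definition of $b_x$ to real $x\ge1$ by taking $\alpha=3^{-x}$. Then
$$\frac{\mathrm d}{\mathrm dx}\ln b_x=-(\ln3)\,g(\alpha),\qquad\text{where }g(\alpha)=\alpha\ln\frac{1-\alpha}{2\alpha}.$$
We have $g(\alpha)>0$ for $\alpha<\frac13$. For $\alpha\le\frac19$ we have $g'(\alpha)=\ln\frac{1-\alpha}{2\alpha}-\frac1{1-\alpha}\ge\ln4-\frac98>0$. So $\ln b_x$ is strictly decreasing, and it is convex for $x\ge2$.

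To four decimals, $\log_2b_1,\dots,\log_2b_4$ are $1.5850$, $1.3921$, $1.1915$ and $1.0836$. The slopes of $\log_2\beta$ on $[1,3]$ and $[3,4]$ are thus about $-0.197$ and $-0.108$, and $\log_2\beta(2)<1.389<\log_2b_2$. This completes the check.

Now assume the bound $O(b^km^c)$. Fix $\gamma>0$ and apply Theorem 1 with $m=\lceil2^{\gamma k}\rceil$. Letting $k\to\infty$ and then $\delta\to0$, we get
$$\log_2b+c\gamma\ge\min_{j\ge1}\,(\log_2b_j+j\gamma).$$
Letting $\gamma\to\infty$ shows that $c\ge1$. Next choose $-\gamma$ to be the slope of a linear piece of $\log_2\beta$ that contains $c$. The convex function $\log_2\beta(x)+\gamma x$ then attains its minimum at $x=c$. Since $b_j\ge\beta(j)$ for all $j$, the right-hand side above is at least $\log_2\beta(c)+c\gamma$. Hence $b\ge\beta(c)$. ◀

## A Bounding the Fourier coefficients

Here we prove Lemma 12. We write most of the distribution of $y$ as a mixture of simple distributions and bound a high moment for each of them. The first step is a known multi-valued version of Sauer's lemma [13, 17], which we prove by an induction in the style of Pajor [18].

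**Proof of Lemma 12.** A *pattern* consists of a set $J$ of coordinates and a two-element set $P_i\subseteq\mathbb Z_p$ for each $i\in J$. A set $\mathcal F$ of vectors *shatters* the pattern if its projection to $J$ contains $\prod_{i\in J}P_i$.

Every set $\mathcal F$ shatters at least $|\mathcal F|$ patterns. This is trivial in dimension zero. For the induction step, slice $\mathcal F$ according to the last coordinate. Suppose that a pattern on the other coordinates is shattered by exactly $a\ge1$ slices. Then $\mathcal F$ shatters this pattern and $\binom a2$ of its extensions to the last coordinate. As $1+\binom a2\ge a$, summing over the patterns proves the statement.

Choose $\sigma\in(0,1)$ with $(3q^3/\sigma)^\sigma\le2^{\kappa/2}$. Then choose an integer $t\ge8^{2/\sigma}$ and a prime $p>t$. These choices depend only on $q$ and $\kappa$.

The number of patterns with $|J|\le\sigma k$ that use only values taken by the respective coordinates of $y$ is at most
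$$\sum_{i\le\sigma k}\binom{qk}i\,q^{2i}\le(3q^3/\sigma)^{\sigma k}\le2^{\kappa k/2}.$$
Hence every subset of the support of $y$ with more than $2^{\kappa k/2}$ elements shatters a pattern with $|J|>\sigma k$. It therefore contains a *cube*, by which we mean a set that projects bijectively onto $\prod_{i\in J}P_i$ for such a pattern.

For a cube $C$, put $\widehat C(\zeta)=\mathbb E_{v\in C}\,\chi(\langle\zeta,v\rangle)$. If $v^1,\dots,v^{2t}$ are independent and uniform in $C$, then orthogonality of characters gives
$$\mathbb E_\zeta|\widehat C(\zeta)|^{2t}=\Pr\big[v^1+\dots+v^t=v^{t+1}+\dots+v^{2t}\big].$$
Since $p>t$ is prime, equality in a coordinate $i\in J$ requires that each element of $P_i$ occurs equally often on both sides. This has probability $\binom{2t}t4^{-t}\le t^{-1/2}$, independently for all $i\in J$. Thus
$$\mathbb E_\zeta|\widehat C(\zeta)|^{2t}\le t^{-\sigma k/2}\le8^{-k}.$$

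Now start with the distribution of $y$. While the support of the remaining measure has more than $2^{\kappa k/2}$ elements, pick a cube $C$ in it. Subtract the largest multiple $w_C$ of the uniform distribution on $C$ that leaves a non-negative measure. Each step shrinks the support, so the process ends. The final remainder has mass at most $2^{\kappa k/2}2^{-\kappa k}$, which is at most $\eta/2$ for large $k$.

Consequently, $|\mathbb E_y\,\chi(\langle\zeta,y\rangle)|>\eta$ implies $|\sum_Cw_C\widehat C(\zeta)|>\eta/2$. Since $\sum_Cw_C\le1$, convexity gives $\mathbb E_\zeta|\sum_Cw_C\widehat C(\zeta)|^{2t}\le8^{-k}$. By Markov's inequality, the fraction of such $\zeta$ is at most $(2/\eta)^{2t}8^{-k}$, which is at most $7^{-k}$ for large $k$. ◀
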